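# Query Learning of Recursive Horn Programs with Bounded Treewidth and Few Intensional Variables

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paper shows that a large class of recursive logic programs can be learned from equivalence and membership queries in time polynomial in the number of variables. The programs are function free and definite, over predicates of fixed arity that are divided into extensional and intensional ones. In each clause the extensional atoms must have bounded treewidth, and the intensional atoms must use a bounded number of variables. The number of clauses, their length and their other variables are unrestricted. In particular, all linear recursive programs of bounded treewidth are learnable in polynomial time, from interpretations and from entailment, with hypotheses of the same width. The algorithm generalizes each counterexample until it is a retract of the extensional part of a target clause, and needs only polynomially many such retracts. It is also shown that the treewidth bound cannot be dropped. For a single linear recursive clause of size $n$, any learner with function free clausal hypotheses needs queries of total size $n^{\Omega(\log n/\log\log n)}$, regardless of its computing power.

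## 1 Introduction

Recursive programs are central to Inductive Logic Programming, but few classes of them are known to be efficiently learnable. In the model of exact learning from queries [1], the general algorithms for first order Horn expressions [16, 4] are exponential in the number of variables per clause. Arias and Khardon [5] traced this cost to the subsumption lattice. Clauses of bounded size form exponentially long chains, and have exponentially many minimal generalizations and pairings. They observed that the known ways to avoid the cost either give up recursion [20] or use extra oracles that reveal the syntax of the target [6, 21, 19], and they asked whether it is necessary. The question is raised again in [17].

Two positive results on recursion are closest to ours. Cohen [11] learns one closed recursive, determinate clause of constant depth from equivalence queries, and also a base clause if a further oracle is supplied. Konev, Lutz, Ozaki and Wolter [17] learn a class of description logic ontologies, which are recursive programs with tree shaped bodies and unary heads. Without recursion, polynomially many queries of polynomial size suffice for arbitrary bodies [20, 10].

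We show that, at bounded treewidth, the exponential cost can be confined to the variables that occur in intensional atoms. Let $\mathcal P(k,r)$ be the class of function free definite programs in which the extensional part of each clause has treewidth at most $k$ and the intensional atoms of each clause use at most $r$ variables. Our main result, Theorem 4.5, is that for fixed arity, $k$ and $r$, this class is properly learnable in polynomial time from equivalence and membership queries.

The class allows mutual recursion, cyclic bodies and indeterminate variables of any depth. It includes definite propositional programs [3] and definite programs with a constant number of variables per clause [16]. It is incomparable with the classes of [17] and [20]. All predicates are visible in the examples, and the target is identified up to logical equivalence. The degree of the polynomial grows quickly with $k$.

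Section 3 supplies the lattice theoretic tool. A *frontier* of a structure is a set of strict generalizations that together cover all the others. Ten Cate and Dalmau [9] construct polynomial frontiers for acyclic structures. Relative to a class of bounded treewidth, finite frontiers exist by [18], but the resulting size bound is far from polynomial. We construct a polynomial size variant that covers generalizations of bounded size and treewidth. The use of short labels along a balanced decomposition comes from distributed certification [13], where logarithmic labels were obtained in [12]. Those results do not apply here, because our labels must remain sound when they are collected from different structures.

Section 4 gives the algorithm. It alternates minimization, as in [16], with frontier steps, as in [9], and it maintains lists as in [3]. The obstacle specific to recursion is that a generalization may be implied by the target only through a chain of several clauses. We avoid such chains by pulling all intensional atoms back along homomorphisms. The process may then stop before reaching a target clause, but only at a retract of one. A clause can have exponentially many retracts, and the main observation is that polynomially many of them represent all the rest.

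Section 5 shows that the treewidth bound is needed even if computation is free. One clause with one recursive call, over four fixed predicates, requires superpolynomial total query size when hypotheses are function free clauses. The adversary argument is in the style of [2, 15].

## 2 Preliminaries

A signature is a finite set of predicates of arity at most a constant $a$. It is divided into *extensional* predicates, which have positive arity, and *intensional* predicates. The learner knows this division. There are no constants, function symbols or equality.

A *structure* is a finite set of elements with a set of extensional atoms over them. Its size $\|D\|$ counts its elements and atoms. Its treewidth is that of the graph joining elements that share an atom. A *section* of a homomorphism $h:B\to D$ is a homomorphism $\sigma:D\to B$ such that $h\sigma$ is the identity. If a section exists then $D$ is a *retract* of $B$.

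A *rule* is a universally quantified definite clause with an intensional head. Vacuous variables are allowed, and every rule has at least one variable. The *frame* $B_C$ of a rule $C$ is the structure formed by all its variables and its extensional atoms. A variable is *active* if it occurs in an intensional atom. A *program* is a finite conjunction of rules. The size of a conjunction of clauses is the sum of their numbers of variables and atoms.

**Definition 2.1** *$\mathcal P(k,r)$ is the class of programs in which every rule has at most $r$ active variables and a frame of treewidth at most $k$.*

A rule is *linear* if its body has at most one intensional atom. Such a rule has at most $2a$ active variables.

**Example 2.1** *If only $q$ is intensional, then for every $m$ the following rule is in $\mathcal P(1,4)$:*
$$e(x,z_1)\wedge e(z_1,z_2)\wedge\dots\wedge e(z_m,x')\wedge q(x',y')\wedge f(y',y)\to q(x,y).$$

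An *interpretation* is a pair $(D,J)$, where $D$ is a nonempty structure and $J$ is a set of intensional atoms over its elements. A *violation* of $C$ in $(D,J)$ is a homomorphism $B_C\to D$ that maps the intensional body atoms into $J$ and the head outside $J$. An interpretation is *negative* if some rule of the target $T$ has a violation in it, and *positive* otherwise.

In learning from interpretations, a membership query asks whether an interpretation is positive. An equivalence query presents a hypothesis. Unless it is equivalent to $T$, the answer is an interpretation satisfying exactly one of the two. In learning from entailment, the examples are function free clauses, classified by whether they are implied. A learner ends with a successful equivalence query. It runs in polynomial time if, at every moment, its time is polynomial in the sizes of the target, the signature and the largest counterexample so far.

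An *elimination forest* of a graph is a rooted forest on its vertices in which any two adjacent vertices are ancestor and descendant. We write $A(u)$ for the set of proper ancestors of $u$ that have a neighbor in the subtree of $u$. The *width* of the forest is the largest $|A(u)|$. We use the following standard facts for fixed $k$.

- Treewidth at most $k$ can be tested in polynomial time [8]. For a graph of treewidth at most $k$ one can find an elimination forest of width at most $k$ whose subtrees induce connected graphs.
- A graph with $n$ vertices and treewidth at most $k$ has a tree decomposition of width at most $3k+2$ and depth $O(\log n)$ [7]. Ordering vertices by their highest bags gives an elimination forest of width at most $3k+2$ and depth $O(\log n)$.
- Given a partial map from a structure of treewidth at most $k$ to any structure, an extension to a homomorphism can be found in polynomial time if one exists [14].

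## 3 On the Size of Frontiers

We begin with graphs, and assume $k\ge1$. Let $G$ be connected. A *graph over $G$* is a graph $H$ with a homomorphism $h:H\to G$, and we say that $b$ lies *over* $h(b)$. A section picks one vertex over each vertex of $G$, with adjacent picks over adjacent vertices.

**Definition 3.1** *A $(k,n)$-bound for $G$ is a graph $F$ over $G$ with no section and with the following property. Every graph over $G$ that has no section, at most $n$ vertices and treewidth at most $k$ has a homomorphism to $F$ that commutes with the maps to $G$.*

Our two main constructions have the same plan. We give the vertices of such a graph $H$ labels of $O(\log(n|G|))$ bits, and list conditions that hold for single labels and for labels of adjacent vertices. The vertices of $F$ are all strings in the label format that meet the first kind of condition. Two of them are joined if they lie over adjacent vertices and meet the second kind. Then $F$ has polynomial size and $H$ maps to it. What must be proved is that $F$ has no section.

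### 3.1 Graphs with a Hamiltonian Path

Let $G$ have vertices $1,\dots,\nu$, with consecutive vertices adjacent, and let its edges be oriented with out-degree at most a constant $c$. Write $x^0=x$, and let $x^1,\dots,x^c$ list the out-neighbors of $x$, padded with copies of $x$.

Take an elimination forest of $H$ of width at most $3k+2$ and depth $O(\log n)$. Let $b$ have ancestors $b_1,\dots,b_\lambda=b$, starting at the root. We call the indices *levels*. Put $A_i=\{p: b_p\in A(b_i)\}$ and $W_i=A_i\cup\{i\}$. Then $A_1=\emptyset$ and $A_{i+1}\subseteq W_i$. Storing every $h(b_i)$ would take too many bits, so we store a constant number of facts per level.

A *coloring* $\chi$ assigns vertices of $G$ to levels, with $\chi(-\infty)=0$ and $\chi(\infty)=\nu+1$. A *cell* is an expression $[p]$, denoting $\{\chi(p)\}$, or $(p,q)$, denoting $\{x:\chi(p)<x<\chi(q)\}$. If the levels in $S$ have distinct colors, an *$S$-gap* is a cell $(p,q)$ whose endpoints are consecutive in $S\cup\{\pm\infty\}$ in the order of colors.

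The following *geometric* statements depend only on the coloring:

- *comparisons*, which give the sign of $\chi(p)^m-\chi(q)$;
- $\mathit{Empty}(I)$, which says that the cell $I$ is empty;
- $\mathit{Link}(I,Z)$, which says that $x^m\in Z$ for some $x\in I$ and some $m$.

Two more statements refer to $H$, under the coloring $\chi(p)=h(b_p)$:

- $\mathit{Edge}(p,q)$ says that $b_p$ and $b_q$ are adjacent.
- $\mathit{Ext}(S,\mathcal C)$ says that $\mathcal C$ is a set of $S$-gaps and that the picks $b_p$, $p\in S$, can be extended by picks over all vertices in these gaps. The picks must be adjacent over every edge of $G$ that meets one of the gaps and has picks over both ends.

The label of $b$ consists of $h(b)$, the depth $\lambda$, the sets $A_1,\dots,A_\lambda$, and one table of truth values. The table covers every statement whose levels lie in $W_i\cup\{\lambda\}$ for some $i\le\lambda$. Each level costs $O(1)$ bits, since $A_{i+1}$ is specified as a subset of $W_i$.

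A coloring *fits* a label over $x$ *at $i$* if $\chi(\lambda)=x$ and all geometric statements on $W_i\cup\{\lambda\}$ take their recorded values. The conditions on a single label are as follows.

**(V1)** For each $i\le\lambda$, some coloring fits the label at $i$.

**(V2)** $\mathit{Ext}(\emptyset,\{(-\infty,\infty)\})$ is false.

**(V3)** The recorded values obey the following implication for each $i\le\lambda$. Let $S\subseteq A_i$, let $S^+=S\cup\{i\}$ have distinct colors, and let $\mathcal C$ be a set of $S$-gaps, one of which contains $\chi(i)$. Split that gap at $i$, possibly discarding halves that are $\mathit{Empty}$. Partition the resulting set of gaps into $\mathcal C_1,\dots,\mathcal C_t$, and let $S_j\subseteq S^+$ contain the finite endpoints of the gaps in $\mathcal C_j$. Suppose that

- $\mathit{Ext}(S_j,\mathcal C_j)$ holds for each $j$;
- no gap in $\mathcal C_j$ is linked, in either direction, to a gap in another class or to $[p]$ with $p\in S^+\setminus S_j$;
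- $\mathit{Edge}(p,i)$ holds for each $p\in S$ such that $[p]$ and $[i]$ are linked in either direction.

Then $\mathit{Ext}(S,\mathcal C)$ holds.

True labels satisfy (V3), by taking the union of the $t$ extensions together with $b_i$. The condition for adjacency is the following.

**(E)** The labels lie over adjacent vertices $x,x'$ and have different depths, say $\lambda>\lambda'$. The deeper label has $\lambda'\in A_\lambda$ and records $\mathit{Edge}(\lambda',\lambda)$. For $i\le\lambda'$ the labels agree on $A_i$ and on all statements on $W_i$. For each $i\le\lambda$, some coloring with $\chi(\lambda)=x$ and $\chi(\lambda')=x'$ fits the deeper label at $i$, and also fits the other at $i$ if $i\le\lambda'$.

True labels of adjacent vertices satisfy (E). All conditions can be checked in polynomial time, since only a constant number of levels are colored at once.

Suppose now that $F$ has a section. Each vertex $x$ of $G$ then has a label, whose depth we denote by $\lambda(x)$. An *$i$-component* is a connected component $K$ of the subgraph of $G$ induced by the vertices of depth at least $i$. By (E), its vertices share $A_i$ and all statements on $W_i$, and we say that $K$ *records* these. A *boundary vertex* of $K$ is a neighbor outside $K$. Its depth $p$ belongs to $A_i$, and its $p$-component contains $K$.

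**Lemma 3.1** *Let $y$ have depth $i$, and let $x$ lie in its $i$-component $K$. For every $m$, the sign that $x$ records for $\chi(i)^m-\chi(\lambda(x))$ is that of $y^m-x$, and the sign it records for $\chi(\lambda(x))^m-\chi(i)$ is that of $x^m-y$. In particular, $y$ is the only vertex of depth $i$ in $K$.*

**Proof:** We use induction on $i$. Let $z$ be a boundary vertex of $K$. By the induction hypothesis, each $x\in K$ correctly records the comparisons of the $x^m$ with $z$. For $x=y$ these are statements on $W_i$, so all of $K$ correctly records the comparisons of the $y^m$ with $z$.

For the first assertion, follow the Hamiltonian path from $x$ to $y^m$. If it leaves $K$, let $z$ be its first vertex outside $K$, possibly $y^m$ itself. The recorded comparisons of $x$ with $z$ and of $z$ with $y^m$ are correct, and (V1) gives the assertion by transitivity.

Otherwise the whole segment lies in $K$. The vertex $y^m$ records equality, by (E) for the edge from $y$, or by (V1) if $y^m=y$. If a vertex $v$ records $\chi(i)^m\le v$ and $v+1\in K$, the coloring that (E) supplies for their edge shows that $v+1$ records $\chi(i)^m<v+1$. The other direction is symmetric. Thus the correct sign propagates to $x$.

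For the second assertion, the case $x^m=x$ has just been proved. Otherwise use the coloring that (E) supplies at $i$ for the edge from $x$ to $x^m$. It shows that the sign in question equals the recorded sign of $\chi(\lambda(x^m))-\chi(i)$. This is correct by the first assertion if $x^m\in K$, and by the opening paragraph if $x^m$ is a boundary vertex.

Finally, if $\lambda(x)=i$ then (V1) makes the sign for $m=0$ zero, so $x=y$. ■

It follows that the boundary vertices of an $i$-component $K$ have distinct depths. Let $S(K)$ be the set of these depths, and let $\chi^*$ map each of them to its boundary vertex. Under $\chi^*$, the set $K$ is the union of a set $\mathcal C(K)$ of nonempty $S(K)$-gaps. If $K$ has a vertex $y$ of depth $i$, put $\chi^*(i)=y$ and $S^+=S(K)\cup\{i\}$.

**Lemma 3.2** *Suppose $K$ has a vertex of depth $i$. Then the comparisons on $S^+$ that $K$ records are true under $\chi^*$. Moreover, let $I$ be a cell $[p]$ with $p\in S^+$, or a nonempty $S^+$-gap inside $K$, and let $Z$ be any cell on $S^+$. If $K$ records $\mathit{Link}(I,Z)$ as true, then it is true under $\chi^*$.*

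**Proof:** Let $p\le q$ be in $S^+$. The vertex $\chi^*(q)$ lies in the $p$-component of $\chi^*(p)$, so by Lemma 3.1 it records the comparisons between $p$ and $q$ correctly. These are statements on $W_q$. They are therefore shared by its $q$-component, which contains $K$. This proves the first claim. It also proves the second for $I=[p]$, because by (V1) that link is determined by comparisons.

Let $I=(p,q)$ consist of the consecutive vertices $x_1,\dots,x_t$, and suppose that the link is false under $\chi^*$. By Lemma 3.1, no $x_j^m$ lies in $Z$ under any coloring that fits $x_j$ at $i$. We claim that each $x_j$ records $\mathit{Link}((p,\lambda(x_j)),Z)$ as false.

For $j=1$, the coloring for the edge between $\chi^*(p)$ and $x_1$ makes this interval empty. Under the coloring for the edge between $x_j$ and $x_{j+1}$, passing to $j+1$ adds at most $x_j$ to the interval. This proves the claim. Under the coloring for the edge between $x_t$ and $\chi^*(q)$, the cell $I$ adds at most $x_t$ to the last interval. Hence $\mathit{Link}(I,Z)$ is recorded as false. At an infinite endpoint we use (V1) in place of the missing edge. ■

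**Lemma 3.3** *$F$ has no section, and so it is a $(k,n)$-bound for $G$.*

**Proof:** We show by downward induction on $i$ that every $i$-component $K$ records $\mathit{Ext}(S(K),\mathcal C(K))$. If $K$ has no vertex of depth $i$, then it is an $(i+1)$-component and we are done.

Otherwise let $y$ be that vertex. The components $K_1,\dots,K_t$ of $K-y$ are $(i+1)$-components. Each records $\mathit{Ext}(S(K_j),\mathcal C(K_j))$. Since $S(K_j)\subseteq S^+\subseteq W_i$, so does $y$. If a half of the gap containing $y$ is empty under $\chi^*$, then $y$ records it as empty, by (E) or (V1). By Lemma 3.2, none of the links forbidden in (V3) is recorded. A recorded link between $[p]$ and $[i]$ is an actual edge of $G$, so (E) gives $\mathit{Edge}(p,i)$. Now (V3) at $y$ completes the induction.

The only $1$-component is $G$ itself, and its record contradicts (V2). ■

### 3.2 General Graphs

**Lemma 3.4** *For fixed $k,k'$ and $\Delta$, a $(k,n)$-bound can be computed in polynomial time for any $G$ of treewidth at most $k'$ that is given with a spanning tree of degree at most $\Delta$.*

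**Proof:** Walk around the tree, visiting each vertex between $1$ and $\Delta+1$ times. Let $G'$ have the visits as vertices, two visits being adjacent when they are to equal or adjacent vertices. It has a Hamiltonian path. It also has bounded treewidth, and hence an orientation of bounded out-degree.

Given $H$, form $H'$ over $G'$ on the pairs $(b,v)$ where $v$ is a visit to $h(b)$. Join two distinct pairs if their first entries are equal or adjacent. A section of $H'$ uses the same $b$ for all visits to a vertex, so it yields a section of $H$. The size and treewidth grow by constant factors.

Let $F'$ be a bound for $G'$ with these larger parameters. A vertex of $F$ over $x$ is a clique of $F'$ with one member over each visit to $x$. Join cliques over adjacent vertices when their union is a clique. Then $H$ maps to $F$, and a section of $F$ would give one of $F'$. ■

Now let $G$ be any connected graph. If its treewidth exceeds $k+1$, delete edges outside a spanning tree until the treewidth is exactly $k+1$. No graph of treewidth at most $k$ has a section over the result. A bound for the result therefore becomes a bound for $G$ when all edges over the deleted edges are added. So we assume that $G$ has treewidth at most $k+1$.

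We cut $G$ into blocks to which Lemma 3.4 applies. The reason this works is the familiar one [8] that vertices with many disjoint common connections share a bag in a decomposition.

**Blocks.** Take an elimination tree of $G$ of width at most $k+1$ with connected subtrees $G_u$. Group the non-root vertices $u$ into *classes* according to $A(u)$. The deepest member of $A(u)$ is the parent of $u$. Hence each class consists of siblings, and each vertex has at most $2^{k+1}$ classes of children.

Order each class. Its initial member is *first*, the next $k(k+1)+1$ members, as far as they exist, are *witnesses*, and any others are *extra*. A class with an extra member is *large*.

Let $Y_u$ consist of $u$ and the vertices reached from it by descending through first vertices only. Define $X_u$ in the same way, descending through non-extra vertices. By induction, both sets are connected and contain a neighbor of every vertex in $A(u)$. The *blocks* $X_z$, with $z$ extra or the root, partition $G$. The *witness sets* $Y_u$, with $u$ a witness, are disjoint, and each lies in the block of the parent of $u$.

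For a block $X_z$, let $G^z$ have the vertices $X_z\cup A(z)$ and the edges among them that meet $X_z$. For each large class whose parent is in $X_z$, add a *guard* vertex adjacent to the common set $N=A(u)$ of that class. If $z$ is not the root, add an *entry* vertex adjacent to $A(z)$.

The treewidth of $G^z$ is at most $k+2$. To get a spanning tree, join each $u\in X_z$ to one neighbor in $X_{u'}$ for each non-extra child $u'$. A vertex has boundedly many such children, and receives at most $k+1$ edges from ancestors. Then attach the vertices of $A(z)$ and the entry, and attach each guard to the parent of its class. This tree has bounded degree.

**The graphs over the blocks.** Given $H$, take an elimination forest of width at most $k$. A *tuple* is a set of vertices contained in $\{b\}\cup A(b)$, where $b$ is its deepest member. There are at most $2^kn$ tuples. An *$N$-tuple* is a tuple that $h$ maps bijectively onto $N$. An $A(z)$-tuple *extends to $z$* if it can be extended by picks over $G_z$ that preserve all edges meeting $G_z$.

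Let $H^z$ be the part of $H$ over the original vertices and edges of $G^z$, with the following new vertices, each adjacent to the members of its tuple:

- over the entry, one vertex for each $A(z)$-tuple that does not extend to $z$;
- over a guard, one vertex for each $N$-tuple that extends to every extra member of the class.

This graph has no section. Otherwise the extensions supplied by the guards would extend the entry tuple to $z$, or would give a section of $H$ if $z$ is the root. It has polynomial size and treewidth at most $k+1$. Lemma 3.4 therefore gives a bound $F^z$, independent of $H$, and a homomorphism $\varphi_z:H^z\to F^z$.

**Labels.** For a block or witness set $X$, an *$X$-piece* is a component of the subgraph of $H$ over $X$. A piece has a top vertex $t$, which is an ancestor of all its vertices. Call a neighbor $b$ of the piece *high* if $b\in A(t)$, and *low* otherwise. A low neighbor is a descendant of $t$, so the piece meets $A(b)$. Hence $b$ is a low neighbor of at most $k$ block pieces and at most $k$ witness pieces.

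Number the vertices of $H$. The *core* of $b$ contains:

- $h(b)$ and the number of $b$;
- its at most $k$ *exceptions*, which are the witnesses $u$ such that $b$ is a low neighbor of a $Y_u$-piece;
- the value $\varphi_z(b)$ for the block containing $h(b)$, and for each $z$ such that $h(b)\in A(z)$ and $b$ is a low neighbor of an $X_z$-piece;
- one *complaint* for each $N$-tuple of a large class that has deepest member $b$ and fails to extend to some extra member. The complaint names one such member $z$ and gives, for each vertex of $N$, the number and the $\varphi_z$-value of the tuple member over it.

The label of $b$ consists of its core and up to two lists. If $h(b)\in X_z$, the *block list* maps numbers to $\varphi_z$-values, for the high neighbors over $A(z)$ of the $X_z$-piece of $b$. If $h(b)$ is in a witness set, the *witness list* holds the cores of the vertices in $A(t)$, where $t$ is the top of the corresponding piece. A label has a constant number of entries of logarithmic length.

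The *$z$-value* of a core, relative to a block list, is the $\varphi_z$-value in the core if there is one. Otherwise it is the value that the list assigns to its number, if any. We require every label to have a value for its own block, and impose the following conditions.

**(R1)** Adjacent labels over the same block have equal block lists. Adjacent labels over the same witness set have equal witness lists.

**(R2)** For adjacent labels over $x\in X_z$ and $x'\in X_z\cup A(z)$, both $z$-values relative to the block list of the first are defined, lie over $x$ and $x'$, and are adjacent in $F^z$. Every complaint about $z$ in the second agrees with that list on the numbers they share.

**(R3)** For adjacent labels over $x\in Y_u$ and $x'\in A(u)$, with $u$ a witness, either the second has $u$ as an exception or its core is in the witness list of the first.

**(R4)** Consider a label over $Y_u\subseteq X_z$, where $u$ is a witness in a large class with common set $N$. Choose cores from its witness list, one over each vertex of $N$, whose $z$-values relative to its block list are all defined. Then one of the following holds:

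- These values have a common neighbor in $F^z$ over the guard of the class.
- One of the cores has a complaint about an extra member $z'$ of the class, with the numbers of the chosen cores. Its values have a common neighbor over the entry in $F^{z'}$, and agree with any $\varphi_{z'}$-values in the chosen cores.

True labels satisfy these conditions. For (R4), note that a nonempty subset of $A(t)$ is a tuple, and that it either extends to all extra members or causes a complaint.

**Lemma 3.5** *The graph $F$ defined by these conditions has no section.*

**Proof:** Suppose it has one. By (R1) each block $X_z$ has a single block list. By (R2) the $z$-values give a map $\psi_z$ from $X_z\cup A(z)$ to $F^z$ that preserves the original edges of $G^z$. Call $z$ *entered* if it is the root or if the vertices $\psi_z(A(z))$ have a common neighbor over the entry. Take a deepest entered $z$.

Since $F^z$ has no section, there is a guard, with set $N$, over which $\psi_z(N)$ has no common neighbor. The labels over $N$ have at most $k(k+1)$ exceptions in total, so some witness $u$ of this class is not among them. By (R1) and (R3), all cores over $N$ occur in the single witness list of $Y_u$.

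Condition (R4) now gives a complaint about an extra member $z'$, held by a vertex of $N=A(z')$. Its values equal $\psi_{z'}$ on $N$. For values stored in cores this follows from (R4). For values taken from the block list it follows from (R2), since the holder has a neighbor in $X_{z'}$. Thus $z'$ is entered and is deeper than $z$, a contradiction. ■

Hence, for fixed $k$, every connected graph $G$ has a $(k,n)$-bound computable in time polynomial in $|G|$ and $n$.

### 3.3 Relational Structures

**Theorem 3.6** *Fix the arity and $k$. Given a structure $D$ and a number $n$, one can compute in time polynomial in $\|D\|$ and $n$ a list of homomorphisms $\pi_i:F_i\to D$ such that:*

1. *no $\pi_i$ has a section;*
2. *if $B$ has size at most $n$ and treewidth at most $k$, and $h:B\to D$ has no section, then $h=\pi_ih'$ for some $i$ and some homomorphism $h':B\to F_i$.*

**Proof:** Let $G$ be the incidence graph of $D$, in which each atom is adjacent to its elements. For each component $G_i$ take a $(k+1,n)$-bound $F'_i$. The elements of $F_i$ are the triples $(x,j,f)$ with $x\in D$ and $1\le j\le n$. Here $f$ is a vertex of $F'_i$ over $x$ if $x\in G_i$, and a dummy value otherwise. Let $\pi_i$ be the first projection.

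Put into $F_i$ every atom that projects to an atom $\alpha$ of $D$, with one exception. We omit it if $\alpha\in G_i$, the projection is injective on its elements, and their third entries have no common neighbor over $\alpha$. A section of $\pi_i$ would then give a section of $F'_i$, which proves (1).

For (2), let $H$ be the incidence graph of $B$, keeping only the atoms on whose elements $h$ is injective. It lies over $G$, has at most $n$ vertices, and has treewidth at most $k+1$. A section of $H$ would give a section of $h$, since each kept atom has exactly one element over each element of its image. So the part of $H$ over some $G_i$ has no section, and maps to $F'_i$. Number the elements of $B$, and send $b$ to the triple consisting of $h(b)$, its number, and its image in $F'_i$ or the dummy value. This is the required $h'$. ■

## 4 Learning Recursive Programs

Let the target be $T\in\mathcal P(k,r)$. We first work with interpretations and assume that a bound $n$ on the size of $T$ is known.

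### 4.1 Counterexamples Reduce to Retracts

For a homomorphism $\pi:F\to D$, let $\pi^*J$ be the set of all intensional atoms over $F$ whose image is in $J$. We call $(F,\pi^*J)$ a *pullback* of $(D,J)$. A pullback of a pullback is a pullback. The next lemma is immediate from the definitions.

**Lemma 4.1** *A homomorphism $g:B_C\to F$ is a violation of $C$ in $(F,\pi^*J)$ if and only if $\pi g$ is a violation of $C$ in $(D,J)$. In particular, a pullback of a model of a program is a model of that program.*

A membership query on a pullback thus asks whether a single violation lifts. Chains of rules play no part in the answer.

**Lemma 4.2** *Given a negative interpretation, one can find in polynomial time, using membership queries, a pullback $(E,J)$ of it in which some rule of $T$ has a violation that has a section. In particular, $E$ has size at most $n$ and treewidth at most $k$.*

**Proof:** To *minimize* a negative interpretation, delete extensional atoms or elements one at a time, as long as it stays negative. The result $(E,J)$ is a pullback. Every violation of a target rule in it is onto both the elements and the atoms of $E$, since anything missed could be deleted. Hence $\|E\|\le n$.

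Start by minimizing the input. Apply Theorem 3.6 to $E$, and query each nonempty $(F_i,\pi_i^*J)$. If one is negative, minimize it to $(E',J')$ and repeat with that interpretation.

A violation in $(E',J')$ projects to a violation in $(E,J)$, which is onto. So $\pi_i$ maps $E'$ onto the elements and atoms of $E$. If $\|E'\|=\|E\|$ then this map is an isomorphism, and its inverse is a section of $\pi_i$, which is impossible. Thus the size increases, and there are at most $n$ rounds.

In the last round, let $h$ be a violation in $(E,J)$. If it had no section it would lift to some $F_i$, and by Lemma 4.1 that query would have been negative. Finally, a section embeds $E$ in a frame of $T$, which bounds its treewidth. ■

### 4.2 Few Retracts are Needed

The algorithm stores structures $E$, each with a list $J_1,J_2,\dots$ such that every $(E,J_i)$ is negative. A *candidate* is a rule
$$E\wedge (J_i|_U)\to\alpha .$$
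Here the elements of $E$ are read as variables, $U$ is a set of at most $r$ of them, $J_i|_U$ consists of the atoms of $J_i$ over $U$, and $\alpha\notin J_i$ is an intensional atom over $U$. The hypothesis $\mathcal H$ consists of the candidates that hold in all positive counterexamples seen so far. It belongs to $\mathcal P(k,r)$.

The procedure UPDATE$(E,J)$ finds the first $i$ such that $J_i\cap J$ is a proper subset of $J_i$ and $(E,J_i\cap J)$ is negative. It replaces $J_i$ by this intersection. If there is no such $i$, it appends $J$ to the list.

LEARN

1. Begin with no stored structures.
2. Ask an equivalence query with $\mathcal H$, and stop if it succeeds.
3. If the counterexample is positive, remember it and go to step 2.
4. Reduce the counterexample to $(E,J)$ by Lemma 4.2.
5. For each stored $E'$, and each map from at most $r$ elements of $E'$ into $E$ that extends to a homomorphism, compute one extension $g$. As soon as some $(E',g^*J)$ is negative, call UPDATE$(E',g^*J)$ and go to step 2.
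6. Store $E$ with the one-element list $J$, and go to step 2.

**Lemma 4.3** *At most $n^{r+1}$ structures are stored.*

**Proof:** When $E$ is stored, fix a rule $C$ of $T$, a violation $h$ of $C$ in $(E,J)$, and a section $\sigma$ of $h$. The *tag* of $E$ is $C$ together with the restriction of $\sigma h:B_C\to B_C$ to the active variables. There are at most $n^{r+1}$ tags.

Suppose that an earlier structure $E'$, with maps $h'$ and $\sigma'$, has the same tag. For each active variable $x$, the homomorphism $h\sigma':E'\to E$ satisfies
$$h\sigma'(h'(x))=h\sigma h(x)=h(x).$$
So step 5 computes some $g$ with $gh'(x)=h(x)$ for all active $x$. The intensional atoms of $C$ use only these variables, so $h'$ is a violation of $C$ in $(E',g^*J)$. Then step 6 is not reached, a contradiction. ■

The next argument adapts that of Angluin, Frazier and Pitt [3] to candidates with few active variables.

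**Lemma 4.4** *Every list has length at most $n^{r+1}$.*

**Proof:** Fix a stored $E$. For each rule $C$ of $T$ and each homomorphism $B_C\to E$, take the image of the intensional part of $C$. This gives at most $n^{r+1}$ propositional clauses, each involving at most $r$ elements. An interpretation $(E,J)$ is negative exactly when $J$ falsifies one of them.

Consider a call UPDATE$(E,J)$. By Lemma 4.1, $(E,J)$ satisfies $\mathcal H$. We claim that if $J$ falsifies one of these clauses $\gamma$ and $J_i$ contains the body of $\gamma$, then $i$ qualifies for replacement. Certainly $J_i\cap J$ falsifies $\gamma$. Suppose $J_i\subseteq J$, and let $U$ be the set of elements of $\gamma$. Then $E\wedge(J_i|_U)\to\mathit{head}(\gamma)$ is a candidate implied by $T$, so it is in $\mathcal H$. But $(E,J)$ violates it. This proves the claim.

We now show that if $i<j$ and $J_j$ falsifies $\gamma$, then $J_i$ does not contain the body of $\gamma$. Appending preserves this property, by the claim. Shrinking $J_i$ also preserves it. Suppose $J_j$ is replaced by $J_j\cap J$, and this set falsifies $\gamma$. Then $J_j$ or $J$ falsifies $\gamma$. In the first case the property held before. In the second it follows from the claim, because $j$ was the first index to qualify.

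So different list members falsify different clauses, and the bound follows. ■

**Theorem 4.5** *Fix the arity, $k$ and $r$. The class $\mathcal P(k,r)$ is exactly learnable in polynomial time from equivalence and membership queries, with hypotheses in $\mathcal P(k,r)$. This holds both from interpretations and from entailment, and no bound on the size of the target need be given.*

**Proof:** Let the signature have $p$ predicates. Each negative counterexample creates a list member or shrinks one, and a member has at most $pn^a$ atoms. By Lemmas 4.3 and 4.4, there are at most $n^{2r+2}(1+pn^a)$ negative counterexamples. So only polynomially many candidates are ever formed, and each positive counterexample permanently removes at least one.

A candidate can be evaluated in polynomial time, by trying all images of its active variables and testing whether they extend to its frame. Step 5 is polynomial for the same reason, and step 4 is polynomial by Lemma 4.2.

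If $n$ is unknown, try $n=1,2,4,\dots$. Abandon a run if it exceeds the time bound just established, or if it is about to store a structure of treewidth above $k$.

For learning from entailment we simulate the two oracles. An interpretation $(D,J)$ is negative exactly when $T$ implies $D\wedge J\to\alpha$ for some intensional $\alpha\notin J$. This takes polynomially many queries. Given a clause implied by exactly one of $T$ and $\mathcal H$, view its body as an interpretation on its variables, and close it under the program that does not imply the clause. For $\mathcal H$ we do this by forward chaining, and for $T$ by membership queries. The result satisfies that program and falsifies the clause, so it is a counterexample interpretation. ■

**Corollary 4.6** *For fixed arity $a$ and fixed $k$, programs of linear rules whose frames have treewidth at most $k$ are learnable in polynomial time in both models, with hypotheses in $\mathcal P(k,2a)$.*

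## 5 On the Need for Bounded Treewidth

We use one unary intensional predicate $P$ and three extensional predicates: a binary $\mathit{Next}$, and ternary $\mathit{Step}$ and $L$. We construct many linear rules which almost always behave, on small interpretations, like one program that has no short description.

### 5.1 A Family of Linear Rules

Let $\kappa$ be large, and put
$$K=2^\kappa,\qquad d=\lfloor\kappa/\log_2\kappa\rfloor,\qquad Q=K^d,\qquad R=(2d+2)\log_2Q .$$
Write $[m]=\{1,\dots,m\}$. Choose a family $\mathcal G$ of $R\kappa$ functions $[K]\to[R^2]$ such that every set of at most $R$ elements is mapped injectively by some member. It exists because a random function fails on a given set with probability below $1/2$, and there are at most $K^R$ nonempty sets to consider.

Throughout, $\rho\in[d]$, $\tau\in[K]$, and $\beta,\gamma\in\{0,1\}$. The frames have the following variables and fixed atoms.

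- There are *labels* $\ell_{\rho,\tau,\gamma}$, joined in a fixed order into one directed $\mathit{Next}$-path.
- There are *stations* $x$ and $y$. For each $g\in\mathcal G$ there is a path from $x$ to $y$, with its own inner stations, whose steps are indexed by the vectors $\mathbf i\in[R^2]^d$. A step from $u$ to $u'$ is an atom $\mathit{Step}(u,w_{g,\mathbf i},u')$ with its own *slot* $w_{g,\mathbf i}$.
- There is one more slot $\top$, with $\mathit{Step}(u,\top,u)$ for every station $u$.
- There are *points* $z_{\rho,j,\beta}$ for $j\in[M]$, where $M$ is the number of all the other variables.

A *secret* $s$ assigns a bit to each triple $(\rho,j,\tau)$. The frame $B_s$ has the atoms above and all atoms $L(w,z_{\rho,j,\beta},\ell_{\rho,\tau,\gamma})$ with $w$ a slot, except those for which
$$w=w_{g,\mathbf i},\qquad g(\tau)=i_\rho,\qquad\text{and}\qquad \gamma\ne\beta\oplus s(\rho,j,\tau).$$
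The target is the single rule
$$C_s:\quad P(x)\wedge B_s\to P(y).$$
It has $(2d+1)M$ variables. Its size is $2^{\Theta(\kappa)}$, since $R=O(\kappa^3)$.

For $\mathbf t\in[K]^d$ we define a smaller structure $D_{\mathbf t}$. It has the same label path, points $z_{\rho,\beta}$, stations $p,q$, and slots $w,\top$. It has the atoms $\mathit{Step}(p,w,q)$, $\mathit{Step}(p,\top,p)$ and $\mathit{Step}(q,\top,q)$. It has all atoms $L(\top,z_{\rho,\beta},\ell_{\rho,\tau,\gamma})$. It has $L(w,z_{\rho,\beta},\ell_{\rho,\tau,\gamma})$ unless $\tau=t_\rho$ and $\gamma\ne\beta$.

Let $c_{\mathbf t}$ be the rule $P(p)\wedge D_{\mathbf t}\to P(q)$, and let $\Phi$ be the conjunction of these $Q$ rules. Let $I_{\mathbf t}$ be the interpretation $(D_{\mathbf t},\{P(p)\})$, which violates $c_{\mathbf t}$.

**Lemma 5.1** *Every $C_s$ subsumes every $c_{\mathbf t}$. Hence $C_s\models\Phi$.*

**Proof:** Fix the labels, and send $z_{\rho,j,\beta}$ to $z_{\rho,\beta\oplus s(\rho,j,t_\rho)}$. On the path of $g$, send the slot with index $(g(t_1),\dots,g(t_d))$ to $w$, the stations before it to $p$, and the stations after it to $q$. Send all other slots to $\top$. An atom that would be sent to a missing $L$-atom of $D_{\mathbf t}$ is one of those omitted from $B_s$. ■

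**Lemma 5.2** *A function free clause that is implied by $\Phi$ and has $v$ variables is false in at most $v$ of the interpretations $I_{\mathbf t}$.*

**Proof:** A violation of $c_{\mathbf t'}$ in $I_{\mathbf t}$ fixes $p$, $q$, $w$ and the label path. It sends $z_{\rho,0}$ to some $z_{\rho,\beta}$. If $t'_\rho\ne t_\rho$, the image would need $L$-atoms at $w$ with both $\ell_{\rho,t_\rho,0}$ and $\ell_{\rho,t_\rho,1}$, and one of these is missing. So $I_{\mathbf t}$ satisfies every $c_{\mathbf t'}$ with $\mathbf t'\ne\mathbf t$.

Forward chaining with $\Phi$ from the body of the clause adds at most $v$ atoms, because $P$ is unary. The clause therefore follows from at most $v$ of the rules $c_{\mathbf t}$, and it holds in $I_{\mathbf t}$ for every other $\mathbf t$. ■

**Lemma 5.3** *A model $I$ of $\Phi$ with at most $Q$ elements violates $C_s$ for at most a $1/Q$ fraction of the secrets.*

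**Proof:** Let $\theta$ assign elements of $I$ to the variables. Call $(\rho,j,\tau)$ *pinned* if $L(\theta w,\theta z_{\rho,j,\beta},\theta\ell_{\rho,\tau,\gamma})$ is missing from $I$ for some slot $w$ and some $\beta,\gamma$. This does not depend on $s$. If $\theta$ maps $B_s$ into $I$, each pinned triple determines the corresponding bit of $s$. The probability that some assignment with more than $MR$ pinned triples maps $B_s$ into $I$ is therefore at most
$$Q^{(2d+1)M}\,2^{-MR}=Q^{-M}\le 1/Q .$$

Take any other $s$, and let $\theta$ map $B_s$ into $I$. Some $j$ occurs in at most $R$ pinned triples. Choose $g\in\mathcal G$ that is injective on the values $\tau$ in those triples.

Consider a step $\mathit{Step}(u,w_{g,\mathbf i},u')$. For each $\rho$, at most one $\tau$ has $g(\tau)=i_\rho$ and $(\rho,j,\tau)$ pinned. Let $t_\rho$ be this value, or any value if there is none. Map $D_{\mathbf t}$ to $I$ by sending $p,w,q$ to $\theta u,\theta w_{g,\mathbf i},\theta u'$, applying $\theta$ to $\top$ and the labels, and sending $z_{\rho,\beta}$ to $\theta z_{\rho,j,\beta\oplus s(\rho,j,t_\rho)}$.

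This is a homomorphism. Only the atoms $L(w,z_{\rho,\beta},\ell_{\rho,\tau,\gamma})$ need checking. If $g(\tau)\ne i_\rho$, the image comes from an atom of $B_s$. If $(\rho,j,\tau)$ is not pinned, the image is present by definition. In the remaining case $\tau=t_\rho$ and $\gamma=\beta$, and the image again comes from an atom of $B_s$.

Since $I$ satisfies $c_{\mathbf t}$, the atom $P(\theta u)$ implies $P(\theta u')$. This holds at every step on the path of $g$. So $P(\theta x)$ implies $P(\theta y)$, and $\theta$ is not a violation. ■

### 5.2 Implications for Learnability

The *cost* of a learner is the total size of its queries, each counting at least one. Its computation is not charged.

**Theorem 5.4** *Over the signature above, let the targets be single linear rules of size at most $n$ with two active variables. Any deterministic learner whose hypotheses are conjunctions of function free clauses has worst-case cost $n^{\Omega(\log n/\log\log n)}$. This holds both from interpretations and from entailment.*

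**Proof:** As long as the cost is below $Q$, answer membership queries according to $\Phi$. Negative answers are correct for every $C_s$, by Lemma 5.1. A positive answer is wrong for at most a $1/Q$ fraction of the secrets, by Lemma 5.3.

Consider an equivalence query $\mathcal H$ of size below $Q$. If $\Phi\models\mathcal H$, Lemma 5.2 gives an $I_{\mathbf t}$ that satisfies $\mathcal H$. It is a negative counterexample for every secret. Otherwise some model of $\Phi$ falsifies a clause of $\mathcal H$. Restrict it to a nonempty set of fewer than $Q$ elements on which that clause is still false. The result is a model of $\Phi$, and so is a positive counterexample for all but a $1/Q$ fraction of the secrets.

Fewer than $Q$ queries are answered before the cost reaches $Q$, and no equivalence query succeeds. Some secret $s$ is therefore consistent with all answers, and the learner has cost at least $Q$ on $C_s$.

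For entailment, again answer according to $\Phi$. A clause of size below $Q$ that $\Phi$ does not imply has a countermodel as above, so at most a $1/Q$ fraction of the rules $C_s$ imply it. As counterexamples return $c_{\mathbf t}$ in the first case, and the falsified clause of $\mathcal H$ in the second.

Taking the largest $\kappa$ for which the rules have size at most $n$ gives $Q=2^{d\kappa}=n^{\Omega(\log n/\log\log n)}$. ■

Thus the bound on $k$ in Theorem 4.5 cannot be removed, even when $r=2$. The bound on $r$ cannot simply be removed either, since declaring all four predicates intensional leaves the same rules with frames that have no atoms.
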